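\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\floatname{algorithm}{Mechanism}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\PAY}{\mathrm{PAY}}
\newcommand{\PFT}{\mathrm{PFT}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\score}{\mathrm{score}}

\title{The Broker's Profit without Cost-Monotonicity:\\ Black-Box Reductions with Inflated Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker buys from single-item sellers and resells to buyers with combinatorial valuations. The agents' types are independent and finitely supported, the broker may discard items, and her mechanism must be dominant-strategy incentive-compatible (DSIC). Chen, Li and Li reduced her problem to markets with public production costs, provided that the mechanism for those markets is \emph{cost-monotone}. They verified this condition for additive buyers.

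We show that cost-monotonicity can be traded for an inflation of the costs in the benchmark. For arbitrary valuations, every DSIC production-cost mechanism yields a DSIC two-sided mechanism that earns at least what the original earns when the sellers' virtual values, multiplied by $e$, are the costs. No smaller constant has this property. For subadditive valuations over independent items, every DSIC auction that $\alpha$-approximates the optimal Bayesian revenue yields an $O(\alpha/\varepsilon^3)$-approximation with inflation only $1+\varepsilon$. In particular, for XOS buyers over independent items we approximate the broker's optimal DSIC profit within a constant whenever that profit is a constant fraction of the accompanying revenue. Finally, inflation cannot be dispensed with. For one buyer who is submodular over $m$ independent items, every cost-monotone mechanism can be forced to lose a factor $\Omega(m)$.
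\end{abstract}

\section{Introduction}

A broker earns the difference between what her buyers pay and what her sellers receive. If she owned the items, she could use one of the many approximately optimal auctions in the literature. Since she does not, it is natural to ask whether an auction can be turned into a two-sided mechanism without looking inside it.

Chen, Li and Li \cite{CLL19} proposed an intermediate model for this purpose, the \emph{production-cost market}, in which the broker can make each item at a public cost. They treat the sellers' virtual values as costs and run a mechanism for the resulting market. The sellers are then truthful if the mechanism is \emph{cost-monotone}: on every profile of buyers, raising the cost of an item never makes its sale more likely. This gives an 8-approximation for additive buyers with independent values. They left open other valuations, such as unit-demand and subadditive ones, and asked what role production-cost markets play there.

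Cost-monotonicity is a demanding requirement. A change in one cost moves the prices and entry fees of a multi-item mechanism, and with them the choices of every buyer. The requirement forbids even one profile on which the dearer item is newly sold. We show that in general it is incompatible with constant approximation, and we give reductions that do not need it.

\subsection{Main Results and Techniques}

Throughout, types are independent across agents and have finite supports. As the model of \cite{CLL19} permits, the broker may buy an item and not resell it. Let $\OPT$ be her optimal profit over dominant-strategy incentive-compatible (DSIC) mechanisms. Let $\PC(\lambda)$ be the expected optimal profit of the production-cost market whose costs are $\lambda$ times the sellers' virtual values. This benchmark is at least the revenue of any DSIC two-sided mechanism minus $\lambda$ times its payments to the sellers. The upper bound of \cite{CLL19} is $\OPT\le\PC(1)$.

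\smallskip
\emph{Theorems \ref{thm:e} and \ref{thm:tight} (Informal). For arbitrary valuations, any DSIC $\alpha$-approximation for production-cost markets can be converted into a DSIC two-sided mechanism with profit at least $\PC(e)/\alpha$. Hence
\[
\PC(e)\le\OPT\le\PC(1).
\]
The first inequality fails for every constant below $e$, even with one additive buyer whose values are correlated across items.}
\smallskip

The broker buys an item whenever she would have sold it at the reported cost \emph{or at any higher one}. This is monotone by construction, and the task is to limit the waste. We do so by letting a seller change the buyers' mechanism only when the rounded demand for her item drops by a factor $e$. This reduction searches over all profiles of the sellers, so it can take exponential time. Our second reduction makes few calls to its black box, starts from an ordinary auction, and allows arbitrarily small inflation.

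\smallskip
\emph{Theorem \ref{thm:sub} (Informal). Let the buyers be subadditive (or XOS) over independent items. Any DSIC auction for this class that $\alpha$-approximates the optimal Bayesian revenue can be converted into a DSIC two-sided mechanism with profit $\Omega(\varepsilon^3/\alpha)\cdot\PC(1+\varepsilon)$, simultaneously for all $\varepsilon\in(0,1]$.}
\smallskip

If the optimal broker keeps a fraction $\gamma$ of her revenue as profit, this is an $O(\alpha/\gamma^3)$-approximation to $\OPT$. Known auctions give $\alpha=O(1)$ for XOS buyers, including unit-demand and submodular ones, and $\alpha=O(\log\log m)$ for subadditive buyers. The reduction rounds each cost up to a point of a Poisson process, whose intensity is chosen so that the rounding pays for all the waste. The analysis shows that the optimal revenue survives this rounding.

We do not obtain a ratio independent of $\gamma$. Our last result shows that, for these classes, no analysis against the benchmark $\PC(1)$ can give a constant one.

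\smallskip
\emph{Theorem \ref{thm:gap} (Informal). There are markets with $m$ items, one buyer who is submodular over independent items, and only one seller with private information, in which $\PC(1)=\Omega(m)\cdot\OPT$. For this buyer, no cost-monotone DSIC mechanism is an $o(m)$-approximation.}

\subsection{Related Work}

\emph{Bayesian auctions} for subadditive valuations over independent items were first studied by Rubinstein and Weinberg \cite{RW15}. For many buyers we use the auctions of Cai and Zhao \cite{CZ17} and of D\"utting, Kesselheim and Lucier \cite{DKL20}. Production costs change the problem: as Ma and Simchi-Levi \cite{MS21} point out, one cannot simply truncate values at the costs. Chawla et al.\ \cite{CRTT23} use a benchmark with doubled costs when comparing item pricing with buy-many mechanisms for a unit-demand buyer. Cai and Zhao \cite{CZ19} give a 44-approximation to the profit of a producer with private costs who faces matroid-rank buyers. Their producer has no incentive constraints, and their mechanism is only Bayesian incentive-compatible.

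\emph{Two-sided markets} with a profit-maximizing broker are well understood when all agents are single-parameter \cite{MS83,DGTZ14}. The work closest to ours is \cite{CLL19}. For welfare, D\"utting et al.\ \cite{DFLLR21} reduce two-sided markets to auctions by deducting item prices from the valuations, a step that we also use. For gains from trade, see \cite{BCWWX26} and the references there.

\emph{Black-box reductions} to dominant strategies face general computational barriers \cite{CIL12}, and ours rely on the option to discard. Several of our tools have precedents. Randomly shifted geometric rounding and its optimal ratio $e$ come from online bidding \cite{CKNY08}. Our random inflation resembles the self-resampling of Babaioff, Kleinberg and Slivkins \cite{BKS15}, which computes payments for a rule that is already monotone. Lemma \ref{lem:key} uses the surrogate matching of \cite{HKM11,BH11}, with discounted prices as in \cite{DW12,RW15}, and the bound of Hart and Nisan \cite{HN17} on the smaller of two independent values.

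\section{Preliminaries}

There is a set $N$ of buyers and a set $M$ of $m$ sellers, and seller $j$ owns item $j$. Buyer $i$ has a type $t_i\sim D_i$ and a monotone valuation $v_i(t_i,\cdot)$ on bundles, with $v_i(t_i,\emptyset)=0$. Seller $j$ has a value $s_j\ge0$. All types and values are independent and finitely supported, reports lie in the supports, and utilities are quasi-linear.

The buyers are \emph{subadditive over independent items} if each $t_i=(t_{ij})_{j\in M}$ has independent coordinates, $v_i(t_i,S)$ depends only on $(t_{ij})_{j\in S}$, and $v_i(t_i,\cdot)$ is subadditive \cite{RW15}. The definitions for submodular valuations and for XOS valuations (maxima of nonnegative additive functions) are analogous.

A two-sided mechanism $\cM$, possibly randomized, buys some items, gives disjoint bundles of them to the buyers, and discards the rest. Payments by buyers and to sellers are nonnegative, with expected totals $\REV(\cM)$ and $\PAY(\cM)$. The profit is $\PFT(\cM)=\REV(\cM)-\PAY(\cM)$. A mechanism is \emph{DSIC} if, whatever the others report, the truth maximizes each agent's expected utility over the mechanism's coins and makes that utility nonnegative. It is \emph{BIC} if the same holds in expectation over the others' truthful reports. Thus both terms include individual rationality (IR). The largest profit of a DSIC mechanism is $\OPT$.

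A \emph{buyer-side mechanism} $A$ deals with the buyers as if it owned all items. Let $X_j(A)$ be the probability, over types and coins, that it sells item $j$. For a cost vector $c\ge0$, let
\[
\PFT(A;c)=\REV(A)-c\cdot X(A),\qquad \Pi(c)=\max_{A\text{ DSIC}}\PFT(A;c).
\]
The function $\Pi$ is nonnegative and non-increasing. A \emph{production-cost mechanism} is a family $(A_c)_{c\ge0}$ of buyer-side mechanisms, measurable in $c$. It is an $\alpha$-approximation if $\PFT(A_c;c)\ge\Pi(c)/\alpha$ for all $c$. It is \emph{cost-monotone} if, on every type profile, the probability that $A_c$ sells $j$ is non-increasing in $c_j$. An \emph{auction} is a buyer-side mechanism with no costs, and $\REV^*(v)$ is the optimal revenue of a BIC auction for valuations $v$. We write $c(S)=\sum_{j\in S}c_j$ and $x^+=\max\{x,0\}$.

Suppose seller $j$ has values $s^1<\dots<s^K$ with cumulative probabilities $F_1,\dots,F_K$, and put $F_0=0$. Her \emph{(ironed) virtual value} $\phi_j(s^k)$ is the slope on $(F_{k-1},F_k)$ of the lower convex hull of the origin and the points $(F_k,F_ks^k)$. It is nonnegative and non-decreasing. Any increasing positive sequence of virtual values can be realized with any positive probabilities: let $s^k$ be the weighted average of the first $k$ terms. We use the following standard fact \cite{M81,MS83}; see \cite{E07} for finite supports.

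\begin{fact}\label{fact}
Fix the reports of everyone except seller $j$, and let $y_j$ be the probability that her item is bought. In a DSIC mechanism, $y_j$ is non-increasing in $s_j$ and her expected payment is at least $\bE[\phi_j(s_j)y_j]$. Conversely, if $y_j$ is a non-increasing function of $\phi_j(s_j)$, then threshold payments satisfy her DSIC constraints and have expectation exactly $\bE[\phi_j(s_j)y_j]$.
\end{fact}

With $\phi(s)=(\phi_j(s_j))_{j\in M}$, our benchmark is $\PC(\lambda)=\bE_s\,\Pi(\lambda\phi(s))$. The case $\lambda=1$ of the next lemma is Lemma 1 of \cite{CLL19}, and the proof is the same.

\begin{lemma}\label{lem:bench}
For every DSIC two-sided mechanism $\cM$ and every $\lambda\ge0$, we have $\REV(\cM)-\lambda\PAY(\cM)\le\PC(\lambda)$.
\end{lemma}
\begin{proof}
Fixing the sellers' reports $s$ in $\cM$ gives a DSIC buyer-side mechanism $A^s$ with $X_j(A^s)\le\bE_t\,y_j(t,s)$. Hence $\Pi(\lambda\phi(s))\ge\REV(A^s)-\lambda\sum_j\phi_j(s_j)\,\bE_t\,y_j(t,s)$. Average over $s$ and apply Fact \ref{fact}.
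\end{proof}

\section{A Reduction to Production-Cost Markets without Cost-Monotonicity}

In this section the valuations are arbitrary. Let $(A_c)$ be a DSIC production-cost mechanism, and list the finite set $\cF=\{A_{e\phi(s)}: s\text{ in the support}\}$ in a fixed order.

\medskip\noindent\textbf{Reduction.}
For a shift $\theta\in[0,1)$ and $A\in\cF$, let $\hat X_j(A)$ be $X_j(A)$ rounded up to the set $\{0\}\cup\{e^{\theta+k}:k\in\mathbb Z\}$. Define
\[
\score(A;c)=\REV(A)-\frac{e}{e-1}\sum_{j\in M}c_j\hat X_j(A),
\]
and let $A[c]$ be the first member of $\cF$ with the largest score at $c$. The two-sided mechanism is Mechanism \ref{mech:round}.

\begin{algorithm}[htbp]
\caption{$\cM_R$ for arbitrary valuations}\label{mech:round}
\begin{algorithmic}[1]
\STATE Draw $\theta$ uniformly from $[0,1)$, and draw the coins of every member of $\cF$.
\STATE Collect the reports $(t,s)$ and set $c=\phi(s)$.
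\STATE Buy item $j$ if $A[c'_j,c_{-j}]$ sells $j$ on $t$ for some virtual value $c'_j\ge c_j$ of seller $j$. Pay the sellers their thresholds.
\STATE Give the buyers the bundles and prices that $A[c]$ assigns on $t$.
\end{algorithmic}
\end{algorithm}

We first bound how much the mechanism buys.

\begin{lemma}\label{lem:waste}
For fixed $\theta$ and $s$, Mechanism $\cM_R$ buys item $j$ with probability at most $\frac{e}{e-1}\hat X_j(A[c])$.
\end{lemma}
\begin{proof}
Let $z<z'$, and suppose that $A=A[z,c_{-j}]$ differs from $A'=A[z',c_{-j}]$. The score of $A$ minus that of $A'$ is an affine function of the cost of $j$. It is nonnegative at $z$ and nonpositive at $z'$. It does not vanish at both points, because ties are broken in a fixed order. Its slope is therefore negative, which means $\hat X_j(A')<\hat X_j(A)$. By the rounding, $\hat X_j(A')\le\hat X_j(A)/e$.

Thus, as the cost of $j$ rises from $c_j$, each change of the selected mechanism divides $\hat X_j$ by at least $e$. Each selected mechanism $A$ sells $j$ with probability at most $\hat X_j(A)$. A union bound over these mechanisms gives $\hat X_j(A[c])(1+e^{-1}+e^{-2}+\cdots)$.
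\end{proof}

\begin{theorem}\label{thm:e}
For every DSIC production-cost mechanism $(A_c)$, Mechanism $\cM_R$ is DSIC and
\[
\PFT(\cM_R)\ \ge\ \bE_s\,\PFT\big(A_{e\phi(s)};e\phi(s)\big).
\]
If $(A_c)$ is an $\alpha$-approximation, this is at least $\PC(e)/\alpha$. In particular, $\PC(e)\le\OPT\le\PC(1)$.
\end{theorem}
\begin{proof}
Taking $c'_j=c_j$ in Step 3 shows that every item sold has been bought. The buyers face a DSIC mechanism whose choice they cannot influence. For fixed coins and fixed reports of the others, the decision to buy $j$ is non-increasing in $c_j$. So $\cM_R$ is DSIC by Fact \ref{fact}.

By Fact \ref{fact}, Lemma \ref{lem:waste} and the choice of $A[c]$,
\[
\PFT(\cM_R)\ge\bE_{s,\theta}\,\score(A[c];c)\ge\bE_{s,\theta}\,\score(A_{ec};c).
\]
The mechanism $A_{ec}$ does not depend on $\theta$, and for a fixed $A$ we have $\bE_\theta\hat X_j(A)=X_j(A)\int_0^1e^u\,du=(e-1)X_j(A)$. Hence $\bE_\theta\,\score(A_{ec};c)=\PFT(A_{ec};ec)$. For the last assertion, let each $A_c$ be optimal and use Lemma \ref{lem:bench}.
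\end{proof}

No two-sided mechanism, black-box or not, achieves a better constant. The proof embeds online bidding in the buyer's incentive constraints and is given in Appendix \ref{app:tight}.

\begin{theorem}\label{thm:tight}
For every $\lambda\in[1,e)$ there is a market with $\OPT<\PC(\lambda)$. It has one additive buyer, whose values are correlated across items, and all sellers but one have value zero.
\end{theorem}

\section{A Reduction to Auctions for Subadditive Valuations}

\subsection{Broker's Profit with Randomly Inflated Costs}

For a cost vector $z$, define the \emph{net valuations}
\[
v_i^z(t_i,S)=\max_{T\subseteq S}\big(v_i(t_i,T)-z(T)\big).
\]
They are monotone. If $v$ is subadditive over independent items, then so is $v^z$: only subsets of $S$ enter the maximum, and a subset of $S\cup S'$ splits into disjoint subsets of $S$ and $S'$. The XOS property is also preserved, by replacing each additive clause $(a_j)_j$ with $((a_j-z_j)^+)_j$.

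Given a DSIC auction for $v^z$, define $A_z$ as follows. Run the auction. If it awards $S$ to buyer $i$, deliver a subset $T$ attaining the maximum for her reported type, and add $z(T)$ to her payment.

\begin{lemma}\label{lem:net}
Mechanism $A_z$ is DSIC, and $\PFT(A_z;z)$ equals the revenue of the auction.
\end{lemma}
\begin{proof}
Whatever a buyer of type $t_i$ reports, $v_i(t_i,T)-z(T)\le v_i^z(t_i,S)$, with equality if she is truthful. So the truth gives her the same utility as in the auction, and a lie gives no more than it does there. The added payments equal the costs.
\end{proof}

Let $U=(U_j)_{j\in M}$ be independent and uniform on $(0,1]$, and write $c/U=(c_j/U_j)_{j\in M}$. Each item stays close to its original cost only with small probability. The main step is to show that those items still generate enough revenue.

\begin{lemma}\label{lem:key}
Let the buyers be subadditive over independent items. For every $c\ge0$ and $\varepsilon\in(0,1]$,
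\[
\bE_U\,\REV^*(v^{c/U})\ \ge\ \frac{\varepsilon^3}{200}\,\Pi\big((1+\varepsilon)c\big).
\]
\end{lemma}
\begin{proof}
Let $k=\lceil3/\varepsilon\rceil+1$ and $\kappa=k/(k-1)$. For $l=1,\dots,k$, let $U^l_j\in(0,1]$ be $U_j+l/k$ modulo 1, and put
\[
z^l=c/U^l,\qquad M_l=\{j:U^l_j>1-1/k\},\qquad R_l=\REV^*(v^{z^l}).
\]
Each $z^l$ is distributed as $c/U$. The sets $M_l$ partition $M$, and $z^l_j\le\kappa c_j$ for $j\in M_l$. Fix $U$ and let $w_i^l(t_i,S)=v_i^{z^l}(t_i,S\cap M_l)$. Monotonicity and subadditivity give
\begin{equation}\label{eq:w}
w_i^l(t_i,S)\le v_i(t_i,S),\qquad \sum_l w_i^l(t_i,S)\ge v_i(t_i,S)-\kappa c(S).
\end{equation}

Fix any DSIC buyer-side mechanism $A$ and any $\delta\in(0,1]$. Consider one buyer and omit her index. When she reports $r$ to $A$ and the others are truthful, let $S(r)$ be her random bundle and $p(r)\ge0$ her expected payment. Write $v(t,r)=\bE\,v(t,S(r))$, define $w^l(t,r)$ likewise, and let $C(r)=\bE\,c(S(r))$. Her interim utility $u(t)=v(t,t)-p(t)$ satisfies $u(t)\ge0$ and $u(t)\ge v(t,r)-p(r)$.

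\smallskip\noindent\emph{Matching types to surrogates.}
For each $l$, let $x_l\ge0$ maximize
\[
\sum_{t,r}x_l(t,r)\big(w^l(t,r)-\delta p(r)\big)
\quad\text{subject to}\quad
\sum_rx_l(t,r)\le D(t),\quad\sum_tx_l(t,r)\le D(r).
\]
Let $a_l(t),b_l(r)\ge0$ be optimal dual variables, and put $P_l(r)=\delta p(r)+b_l(r)$. Then $a_l(t)\ge w^l(t,r)-P_l(r)$, with equality if $x_l(t,r)>0$. Moreover, $a_l(t)=0$ unless $t$ is fully matched, and $b_l(r)=0$ unless $r$ is fully matched. Therefore
\begin{equation}\label{eq:a}
a_l(t)=\max_r\big(w^l(t,r)-P_l(r)\big)^+.
\end{equation}
This depends only on the coordinates of $t$ in $M_l$, so $a_1(t),\dots,a_k(t)$ are independent when $t\sim D$. Define
\[
\mu_l=\sum_{t,r}x_l(t,r)p(r),\qquad \rho_l=\max_{f\ge0}\ f\cdot\Pr[a_l(t)\ge f].
\]

\smallskip\noindent\emph{Two auctions for $v^{z^l}$.}
In the first, a buyer reporting $t$ is matched to surrogate $r$ with probability $x_l(t,r)/D(t)$. With the remaining probability she is unmatched, and her surrogate is drawn in proportion to $D(r)-\sum_{t'}x_l(t',r)$. Run $A$ on the surrogates. A matched buyer receives the part of her surrogate's bundle that lies in $M_l$ and pays $P_l(r)$. An unmatched buyer receives and pays nothing.

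Under truthful reports the surrogates are independent and have the prior distributions. A truthful buyer thus has interim utility $a_l(t)$, and by \eqref{eq:a} no report gives more. The auction is BIC, and her expected payment is $\delta\mu_l+\bE\,b_l$.

The second auction adds an entry fee $f$ attaining $\rho_l$. A buyer whose report has $a_l<f$ is still assigned a surrogate as above, but receives and pays nothing. Any other buyer is treated as before and also pays $f$. The truth gives utility $(a_l(t)-f)^+$, and no report gives more. So this auction is BIC and collects at least $\rho_l$ from the buyer. Summing over the buyers,
\begin{equation}\label{eq:two}
\sum_{i\in N}(\mu_{il}+\bE\,b_{il})\le R_l/\delta,\qquad\sum_{i\in N}\rho_{il}\le R_l.
\end{equation}

\smallskip\noindent\emph{Bounding the profit of $A$.}
By \eqref{eq:w} and \eqref{eq:a},
\begin{equation}\label{eq:diag}
u(t)+p(t)-\kappa C(t)\le\sum_lw^l(t,t)\le\sum_la_l(t)+\sum_lb_l(t)+k\delta p(t).
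\end{equation}
We split $\sum_la_l$ into its largest term and the rest. If $a_l(t)>u(t)$, then $t$ is fully matched, and every $r$ with $x_l(t,r)>0$ satisfies $a_l(t)\le v(t,r)\le u(t)+p(r)$. Hence $\bE(a_l-u)^+\le\mu_l$, and
\[
\bE\max_la_l\le\bE\,u+\sum_l\mu_l.
\]
For the rest, condition on $a_l$ and use independence:
\[
\bE\Big[\sum_la_l-\max_la_l\Big]\le\sum_{l\ne l'}\bE\big[a_l\,\bI[a_{l'}\ge a_l]\big]\le(k-1)\sum_{l'}\rho_{l'}.
\]
Take expectations in \eqref{eq:diag}, cancel $\bE\,u$, sum over the buyers and apply \eqref{eq:two}. This gives
\begin{equation}\label{eq:main}
(1-k\delta)\REV(A)-\kappa\,c\cdot X(A)\le\Big(\frac1\delta+k-1\Big)\sum_lR_l.
\end{equation}
Now set $\delta=1/k^2$ and let $A$ be optimal for the costs $\kappa^2c$. The left side becomes $\Pi(\kappa^2c)/\kappa$. Averaging over $U$,
\[
\Pi(\kappa^2c)\le\kappa k(k^2+k-1)\,\bE_U\REV^*(v^{c/U})\le k^2(k+3)\,\bE_U\REV^*(v^{c/U}).
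\]
Finally, $\kappa^2\le(1+\varepsilon/3)^2\le1+\varepsilon$, while $k\le5/\varepsilon$ and $k+3\le8/\varepsilon$.
\end{proof}

\subsection{Converting to Two-Sided Markets}

Mechanism \ref{mech:poisson} converts any production-cost mechanism $(A_z)$, and it produces exactly the inflation just analyzed.

\begin{algorithm}[htbp]
\caption{$\cM_P$ with Poisson rounding}\label{mech:poisson}
\begin{algorithmic}[1]
\STATE For each seller $j$, independently draw a Poisson process $Z_j$ on $(0,\infty)$ with intensity $dx/x$. Draw one random seed for all calls to $(A_z)$.
\STATE Collect the reports $(t,s)$ and set $c=\phi(s)$. Let $z_j$ be the least point of $Z_j\cap[c_j,\infty)$, or $z_j=0$ if $c_j=0$.
\STATE Buy item $j$ if $c_j=0$, or if $A_{(x,z_{-j})}$ sells $j$ on $t$ for some $x\in Z_j\cap[c_j,\infty)$. Pay the sellers their thresholds.
\STATE Give the buyers the bundles and prices that $A_z$ assigns on $t$.
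\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:poisson}
For arbitrary valuations and every DSIC production-cost mechanism $(A_z)$, Mechanism $\cM_P$ is DSIC and $\PFT(\cM_P)\ge\bE_{s,U}\,\PFT(A_{\phi(s)/U};\phi(s)/U)$.
\end{lemma}
\begin{proof}
Taking $x=z_j$ shows that every item sold has been bought. The buyers cannot influence $z$. Seller $j$ cannot influence $z_{-j}$, so the decision to buy her item is non-increasing in $c_j$. Hence $\cM_P$ is DSIC.

For $x\ge c_j>0$, we have $\Pr[z_j>x]=\exp(-\ln(x/c_j))=c_j/x$. So $z$ is distributed as $c/U$, and $z_j$ has density $c_j/x^2$. Fix the reports and all randomness except $Z_j$, and let $\chi(x)$ indicate that $A_{(x,z_{-j})}$ sells $j$. The probability of buying $j$ is at most the expected number of points $x\ge c_j$ of $Z_j$ with $\chi(x)=1$. Therefore
\[
c_j\Pr[j\text{ is bought}]\le c_j\int_{c_j}^\infty\chi(x)\,\frac{dx}{x}
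=\int_{c_j}^\infty x\,\chi(x)\,\frac{c_j}{x^2}\,dx=\bE\big[z_j\,\bI[j\text{ is sold}]\big].
\]
When $c_j=0$, the first and last terms are both zero. By Fact \ref{fact}, $\PAY(\cM_P)\le\bE[z\cdot X(A_z)]$, while $\REV(\cM_P)=\bE\,\REV(A_z)$.
\end{proof}

Lemmas \ref{lem:net}, \ref{lem:key} and \ref{lem:poisson} together give the reduction to auctions.

\begin{theorem}\label{thm:sub}
Let the buyers be subadditive over independent items. Suppose that for each $z\ge0$ we are given a DSIC auction for $v^z$, measurable in $z$, with revenue at least $\REV^*(v^z)/\alpha$. Then $\cM_P$, applied to the mechanisms of Lemma \ref{lem:net}, is DSIC and
\[
\PFT(\cM_P)\ge\frac{\varepsilon^3}{200\,\alpha}\,\PC(1+\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].
\]
If some optimal DSIC two-sided mechanism $\cM^*$ has $\PFT(\cM^*)\ge\gamma\,\REV(\cM^*)$, where $\gamma\in(0,1]$, then $\cM_P$ is a $3200\,\alpha/\gamma^3$-approximation to $\OPT$.
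\end{theorem}
\begin{proof}
By Lemmas \ref{lem:poisson} and \ref{lem:net}, $\PFT(\cM_P)\ge\bE_{s,U}\REV^*(v^{\phi(s)/U})/\alpha$. Applying Lemma \ref{lem:key} for each $s$ gives the first bound. For the second, take $\varepsilon=\gamma/2$. Since $\PAY(\cM^*)\le\REV(\cM^*)\le\OPT/\gamma$, Lemma \ref{lem:bench} gives $\PC(1+\varepsilon)\ge\OPT-\varepsilon\PAY(\cM^*)\ge\OPT/2$.
\end{proof}

The mechanism does not depend on $\varepsilon$ or $\gamma$. Let $V$ be the largest value of a buyer and $\phi_{\min}$ the smallest positive virtual value. An item costing more than $V$ is never delivered, so only Poisson points in $[\phi_{\min},V]$ matter for the purchases and thresholds. The expected number of calls to the auction is thus at most $1+m(\ln(V/\phi_{\min}))^+$.

Sequential posted prices, with entry fees or a limit of one item per buyer, are DSIC and approximate $\REV^*$ within 268 for XOS valuations over independent items \cite{CZ17}. For subadditive valuations over independent items, the ratio is $O(\log\log m)$ \cite[Theorem 1.3]{DKL20}.

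\begin{corollary}
With these auctions and $\gamma$ as in Theorem \ref{thm:sub}, Mechanism $\cM_P$ approximates $\OPT$ within $O(\gamma^{-3})$ for XOS buyers over independent items, and within $O(\gamma^{-3}\log\log m)$ for subadditive buyers over independent items.
\end{corollary}

\noindent\textbf{Arbitrary valuations.}
The derivation of \eqref{eq:main} also works with $k=\kappa=1$, $M_1=M$ and $z^1=c$, and then it needs neither subadditivity nor independence across items. Taking $\delta=\varepsilon/(1+\varepsilon)$ gives $\REV^*(v^c)\ge\frac{\varepsilon}{4}\Pi((1+\varepsilon)c)$ for $\varepsilon\in(0,1]$. By Theorem \ref{thm:e}, $\alpha$-approximate DSIC auctions for the net valuations therefore always give the broker profit at least $\frac{\varepsilon}{4\alpha}\PC((1+\varepsilon)e)$.

\section{A Lower Bound for Cost-Monotone Mechanisms}

Theorem \ref{thm:tight} rules out lossless reductions with inflation below $e$. With no inflation at all, even a constant loss is impossible, and this happens within the class covered by Theorem \ref{thm:sub}.

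\begin{theorem}\label{thm:gap}
For every even $m\ge4$ there is a market with $m$ sellers, all but one of whom have known values, and one buyer who is submodular over independent items, such that $\PC(1)>0$ and
\[
\PC(1)\ge\frac{m-2}{52}\,\OPT.
\]
Every cost-monotone DSIC $\alpha$-approximation for this buyer has $\alpha\ge(m-2)/52$.
\end{theorem}

The proof is in Appendix \ref{app:gap}. In the construction, the item of unknown cost serves only to make cheap offers unattractive to high types. Each level of its cost has its own group of profitable types. Margins are so thin that discarding is unaffordable, so any type that receives the item at a high cost must also receive it at a low cost. This forces the broker to concede, at low costs, the rents created by her offers at high costs.

The broker can earn $\PC(1)$ if the sellers need only be BIC while the buyers remain DSIC. Indeed, when each $A_c$ is optimal, comparing its profit at two costs shows that $X_j(A_c)$ is non-increasing in $c_j$. So giving dominant strategies to one single-parameter seller can cost a factor $\Omega(m)$. In contrast, BIC and DSIC are equivalent when all agents have independent, one-dimensional private types and linear utilities \cite{GGKMS13}.

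\section{Conclusion and Open Problems}

Production-cost markets determine the broker's optimal profit up to a factor $e$ in the costs, for all valuations and with no monotonicity requirement. For subadditive buyers over independent items, auctions suffice, with a loss that depends only on the profit margin. At the exact costs, the production-cost benchmark can be too large by a factor $\Omega(m)$.

We do not know whether the factor $\gamma^{-3}$ in Theorem \ref{thm:sub} can be made polylogarithmic in $1/\gamma$. It is also open whether constant inflation can be achieved for arbitrary valuations with polynomially many calls to the black box, and whether the reductions extend to sellers who own several items.

\appendix

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

In both appendices, only the seller of one item $\star$ has private information, and we call her possible values \emph{levels}. We describe distributions by unnormalized weights. This multiplies $\OPT$ and $\PC(\lambda)$ by the same constant.

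\medskip\noindent\textbf{The market.}
Choose $q>1$ close to 1 and then an integer $K_0$ so that
\[
\eta:=e\cdot\frac{\ln q}{q-1}\,(1-q^{-K_0})>\lambda.
\]
Note that $\eta<3$. Choose an integer $K$ with $\eta(K-K_0)>\lambda K+1$, then $T>K^2+8K$, and then $L$ with $(L-2)q^{-K}\ge6T^K$.

Besides $\star$, there are items $a_0,\dots,a_{2K}$ whose sellers have value zero. Level $k\in\{1,\dots,K\}$ has weight $T^{-k}$ and virtual value $c_k=(qT)^k$. The buyer has types $\tau=0,\dots,2K$. Type 0 has weight 1. For $u=1,\dots,K$, type $2u-1$ has weight $q^{-u}$ and type $2u$ has weight $3T^u$.

Odd types value $\star$ at 1, and even types at 0. Type $\tau$ values $a_\sigma$ at $L$ if $\sigma\le\tau$ and at 0 otherwise, with these exceptions:
\[
v_0(a_0)=L-1,\qquad v_\tau(a_0)=L-2\ \text{ and }\ v_\tau(a_{\tau-1})=L+2\quad(\tau\ge2).
\]
Let $E_\sigma=\{a_0,\dots,a_\sigma\}$. For $\tau\ge1$, the value $v_\tau(E_\sigma)$ is $(\sigma+1)L$ if $\sigma\in\{\tau-1,\tau\}$, and $(\sigma+1)L-2$ if $\sigma\le\tau-2$. Let $W$ be the weighted sum of $v_\tau(E_\tau)$ over the types, and let $W'=W\sum_kT^{-k}$.

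\begin{lemma}\label{lem:tight1}
$\PC(\lambda)\ge W'-\lambda K-8K/T$.
\end{lemma}
\begin{proof}
At level $k$, offer one option for each $\sigma$. It consists of $E_\sigma$, together with $\star$ if $\sigma=2k-1$. Its price is $(\sigma+1)L-1$ if $\sigma\le2k-2$, and $(\sigma+1)L$ otherwise. Option $\tau$ gives type $\tau$ utility 1 if $1\le\tau\le2k-1$, and 0 otherwise. Option $\tau-1$ gives her the same, and all other options give negative utility. So assigning option $\tau$ to type $\tau$ is DSIC. At cost $\lambda c_k$ its profit is
\[
W-\sum_{u<k}(q^{-u}+3T^u)-\lambda c_kq^{-k}\ge W-8T^{k-1}-\lambda T^k.
\]
Multiply by $T^{-k}$ and sum over $k$.
\end{proof}

\begin{lemma}\label{lem:tight2}
$\OPT\le W'-\eta(K-K_0)+K^2/T$.
\end{lemma}
\begin{proof}
Fix a DSIC mechanism. Let $y_{uk}$ be the probability that it buys $\star$ at level $k$ when the buyer has type $2u-1$, and let $g_k=(1-\sum_{u\le k}y_{uk})^+$.

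Fix a level $k$. Let $U_\tau$ be the utility of type $\tau$, let $d_\tau$ be the expected number of items of $E_\tau$ that she does not receive, and let $d=\sum_\tau d_\tau$. On the items of $E_\tau$, the differences $v_{\tau+1}-v_\tau$ lie in $[-2,2]$ and sum to $\bI[\tau=0]$. On other items they are nonnegative, except for $-1$ on $\star$ when $\tau$ is odd. Since type $\tau+1$ may report $\tau$,
\[
U_{\tau+1}\ge U_\tau+\bI[\tau=0]-2d_\tau-\sum_u\bI[\tau=2u-1]\,y_{uk}.
\]
Summing over $\tau<2k$ and using IR gives $U_{2k}\ge g_k-2d$. Type $\tau$ pays at most $v_\tau(E_\tau)-(L-2)d_\tau+\bI[\tau\text{ odd}]-U_\tau$. So the revenue at level $k$ is at most
\[
W-(L-2)q^{-K}d+K-3T^k(g_k-2d)\le W+K-3T^kg_k.
\]
By Fact \ref{fact}, the profit of the mechanism is at most
\begin{equation}\label{eq:bid}
W'+K^2/T-3\sum_kg_k-\sum_{u,k}q^{k-u}y_{uk}.
\end{equation}

We claim that $\sum_kq^{k-u}y_{uk}\ge\eta\sum_{k\ge\max\{u,K_0\}}y_{uk}$ for each $u$. By Fact \ref{fact}, $y_{uk}$ is non-increasing in $k$, so by linearity it suffices to check $y_{uk}=\bI[k\le h]$. If $h<\max\{u,K_0\}$, the right side is zero. Otherwise the inequality $e^x\ge ex$ gives
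\[
\sum_{k=1}^hq^{k-u}=q^{h-u+1}\,\frac{1-q^{-h}}{q-1}\ge\eta\,(h-u+1),
\]
which proves the claim. The two sums subtracted in \eqref{eq:bid} therefore total at least $\eta\sum_{k\ge K_0}(g_k+\sum_{u\le k}y_{uk})\ge\eta(K-K_0)$.
\end{proof}

By the choice of $K$ and $T$, Lemmas \ref{lem:tight1} and \ref{lem:tight2} give $\OPT<\PC(\lambda)$. \qed

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\noindent\textbf{The market.}
Write $m=2K+2$ and $Q=2^K$. The items are $a$, $\star$ and $2K$ \emph{key items}. Order the pairs $\sigma=(k,r)\in\{1,\dots,K\}\times\{1,\dots,Q\}$ lexicographically. Since $KQ\le4^K$, we can assign them distinct sets $Y_\sigma$ of key items whose sizes are non-increasing in this order. Put $G_\sigma=\{a,\star\}\cup Y_\sigma$, so that $G_{\sigma'}\not\subseteq G_\sigma$ whenever $\sigma'<\sigma$. Define the positive integers
\[
V_r=Q^r,\qquad c_\ell=2^\ell V_Q,\qquad\rho_{k,r}=c_{k+1}/V_r,\qquad P=V_Q\sum_\sigma\rho_\sigma,
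\]
and the set functions
\[
g_\sigma(S)=\bI[a\in S]-\sum_{\sigma'<\sigma}\rho_{\sigma'}\,\bI[G_{\sigma'}\subseteq S].
\]

The buyer's coordinate for $a$ is a pair $(k,r)$, with weight $2^{-k}/V_r$. Her independent coordinate for $\star$ is an integer $h\in\{0,\dots,KP\}$, with weight 1 if $h=0$ and a small weight $\zeta>0$ otherwise. Her other coordinates are constant. Type $(k,r,h)$ has valuation
\[
v_{k,r,h}(S)=L|S|+V_r\,g_{k,r}(S)-h\,\bI[\star\in S],
\]
where $L\ge(K+1)P$ is large. We fix $\zeta$ and then $L$ below. This valuation is monotone, and it is submodular because each function $\bI[G\subseteq S]$ is supermodular. It depends on $(k,r)$ only if $a\in S$, and on $h$ only if $\star\in S$. So the buyer is submodular over independent items.

The sellers of all items other than $\star$ have value $L$. Level $\ell\in\{1,\dots,K\}$ has weight $2^\ell$ and virtual value $L+c_\ell$. The \emph{reduced price} of a random bundle $S$ is its price minus $L\,\bE|S|$.

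\begin{lemma}\label{lem:gap1}
$\PC(1)\ge KQ/2$.
\end{lemma}
\begin{proof}
At level $k$, offer one option for each $r$, as well as the option of buying nothing. Option $r$ delivers $G_{k,r}$ with probability $1/\rho_{k,r}$ and $\{a\}$ otherwise, at reduced price $V_r$. Whoever buys it, the profit is $V_r-c_k/\rho_{k,r}=V_r/2$.

Type $(k,r,0)$ has utility zero for option $r$. She has negative utility for $r'>r$, because $g_{k,r}\le1$. She also has negative utility for $r'<r$, because $\bE\,g_{k,r}\le0$ under that option. So we may assign her option $r$. After weighting by type and level, each pair $(k,r)$ contributes $1/2$.
\end{proof}

\begin{lemma}\label{lem:gap2}
For suitable $\zeta$ and $L$, we have $\OPT\le13Q$.
\end{lemma}
\begin{proof}
Fix an optimal DSIC mechanism. At level $\ell$ and type $(k,r,h)$, let $S$ be the buyer's random bundle and $U_\ell(k,r,h)$ her utility. Let $x_\ell(k,r,h)\le y_\ell(k,r,h)$ be the probabilities that $\star$ is sold and bought. By Fact \ref{fact}, $\OPT$ is at most the weighted sum, over levels and types, of
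\begin{equation}\label{eq:terms}
\big[V_r\,\bE\,g_{k,r}(S)-U_\ell-(h+c_\ell)x_\ell\big]-L\,(y_\ell-x_\ell).
\end{equation}
The bracket is at most $V_Q$. Choose $\zeta$ so that the level--type pairs with $h>0$ have total weight at most $1/V_Q$; they then contribute at most 1. All weights are positive and independent of $L$, and $\OPT\ge0$. So for sufficiently large $L$, \eqref{eq:terms} forces $y_\ell-x_\ell\le1/(KP)$ everywhere. Since $y_\ell$ is non-increasing in $\ell$, every type has
\begin{equation}\label{eq:mono}
x_\ell\ge x_{\ell'}-1/(KP)\qquad(\ell<\ell').
\end{equation}

Let $q_\ell(k,r)\le1$ be the expectation of $g_{k,r}$ on the bundle of type $(k,r,0)$ at level $\ell$. Define
\begin{gather*}
u_\ell(k,r)=\frac{U_\ell(k,r,0)}{V_r},\qquad b_\ell(k,r)=\frac{U_\ell(k,r,(K-k)P)}{V_r},\\
\pi_\ell(k,r)=q_\ell(k,r)-u_\ell(k,r)-\frac{c_\ell}{V_r}\,x_\ell(k,r,0).
\end{gather*}
Then
\begin{equation}\label{eq:sum}
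\OPT\le1+\sum_{\ell,k,r}2^{\ell-k}\,\pi_\ell(k,r).
\end{equation}

\smallskip\noindent\emph{Consequences of truthfulness.}
Fix $(k,r)$ and suppress it. The constraints between $h$ and $h+1$ give $x_\ell(h+1)\le U_\ell(h)-U_\ell(h+1)\le x_\ell(h)$. By \eqref{eq:mono}, for $H\le KP$ and $\ell<\ell'$,
\[
U_\ell(0)-U_\ell(H)\ge\sum_{h=1}^Hx_\ell(h)\ge\sum_{h=0}^{H-1}x_{\ell'}(h)-2\ge U_{\ell'}(0)-U_{\ell'}(H)-2.
\]
Taking $H=(K-k)P$ and dividing by $V_r\ge Q$,
\begin{equation}\label{eq:i}
u_\ell(k,r)-b_\ell(k,r)\ge u_{\ell'}(k,r)-b_{\ell'}(k,r)-2/Q\qquad(\ell<\ell').
\end{equation}
A pointwise larger valuation receives at least as much utility. Lowering $h$ raises the valuation. So does increasing $k$ by one while lowering $h$ by $P$, since every $G_\sigma$ contains $\star$. Hence
\begin{equation}\label{eq:ii}
u_\ell(k,r)\ge b_\ell(k,r)\ge0,\qquad b_\ell(k,r)\text{ is non-decreasing in }k.
\end{equation}
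By IR, type $(k,r,0)$ pays a reduced price of at most $V_r$. If $k'<k$, then $g_{k',r'}\ge g_{k,r}$. Also, $g_{k,r+1}(S)\ge g_{k,r}(S)-\rho_{k,r}\,\bI[\star\in S]$. Letting types $(k',r',0)$ and $(k,r+1,0)$ report $(k,r,0)$, we obtain
\begin{align}
u_\ell(k',r')&\ge q_\ell(k,r)-1/Q&&(k'<k,\ r'>r),\label{eq:iii}\\
u_\ell(k,r+1)&\ge q_\ell(k,r)-\rho_{k,r}\,x_\ell(k,r,0)-1/Q&&(r<Q).\label{eq:iv}
\end{align}

\smallskip\noindent\emph{Terms with $\ell>k$.}
Here $c_\ell/V_r\ge\rho_{k,r}$. By \eqref{eq:iv}, $\pi_\ell(k,r)\le u_\ell(k,r+1)-u_\ell(k,r)+1/Q$ for $r<Q$. Also $\pi_\ell(k,Q)\le1-u_\ell(k,Q)$. Thus $\sum_r\pi_\ell(k,r)\le2$. Since $\sum_{\ell>k}2^{\ell-k}\le2Q$, where the sum is over both indices, these terms contribute at most $4Q$ to \eqref{eq:sum}.

\smallskip\noindent\emph{Terms with $\ell\le k$.}
Define
\begin{align*}
\Lambda_\ell(r)&=\max\big(\{0\}\cup\{q_\ell(k',r'):k'\ge\ell,\ r'<r\}\big)&&(\ell\le K,\ r\le Q+1),\\
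\Gamma_\ell(r)&=\max\big(\{0\}\cup\{\Lambda_{\ell'}(r)-b_{\ell'}(\ell',r):\ell\le\ell'\le K\}\big)&&(\ell\le K+1,\ r\le Q).
\end{align*}
Both lie in $[0,1]$. The first is non-decreasing in $r$, and the second is non-increasing in $\ell$. For $\ell'>k$, \eqref{eq:iii} and IR give $u_{\ell'}(k,r)\ge\Lambda_{\ell'}(r)-1/Q$. Then \eqref{eq:i} and \eqref{eq:ii} give
\[
u_\ell(k,r)\ge b_\ell(\ell,r)+\Lambda_{\ell'}(r)-b_{\ell'}(\ell',r)-3/Q.
\]
By \eqref{eq:ii} we also have $u_\ell(k,r)\ge b_\ell(\ell,r)$. Therefore $u_\ell(k,r)\ge b_\ell(\ell,r)+\Gamma_{k+1}(r)-3/Q$. Since $q_\ell(k,r)\le\Lambda_\ell(r+1)$ and $\Lambda_\ell(r)-b_\ell(\ell,r)\le\Gamma_\ell(r)$,
\[
\pi_\ell(k,r)\le\Big[\Lambda_\ell(r+1)-\Lambda_\ell(r)+\frac3Q\Big]+\big[\Gamma_\ell(r)-\Gamma_{k+1}(r)\big].
\]
The first bracket sums over $r$ to at most 4. As $\sum_{\ell\le k}2^{\ell-k}\le2K$, it contributes at most $8K\le4Q$. For the second bracket, and each $r$,
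\[
\sum_{\ell\le k}2^{\ell-k}\big(\Gamma_\ell(r)-\Gamma_{k+1}(r)\big)
=\sum_{i=1}^K\big(\Gamma_i(r)-\Gamma_{i+1}(r)\big)\sum_{\ell\le i\le k}2^{\ell-k}\le4.
\]
So it too contributes at most $4Q$. Altogether, $\OPT\le1+12Q\le13Q$.
\end{proof}

Lemmas \ref{lem:gap1} and \ref{lem:gap2} give $\PC(1)\ge\frac K{26}\OPT=\frac{m-2}{52}\OPT$. Finally, let $(A_c)$ be a cost-monotone DSIC $\alpha$-approximation. As in \cite{CLL19}, run $A_{\phi(s)}$ and buy exactly the items it sells. By Fact \ref{fact}, this is a DSIC two-sided mechanism with profit at least $\PC(1)/\alpha$. Hence $\alpha\ge(m-2)/52$. \qed

\end{document}
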